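\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bPhi}{\overline{\Phi}}

\title{The Exact Value of Time Stamps for Estimating Integrated Variance under Bounded Non-Anticipating Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact small-noise minimax accuracy for the integrated variance $D$ of a continuous It\^o log-price. The noise is non-anticipating and bounded by a known $\eps$, and is otherwise arbitrary. The drift is bounded. The volatility is bounded, bounded away from zero, and either fixed or convergent as $\eps\to0$. The risk is the larger of the probabilities of overestimating and of underestimating $D$ by $a\sqrt\eps\,D^{3/4}$. Its asymptotic minimax value is the Gaussian tail $\bPhi(\kappa a^2/8)$. Suppose that the squared volatility is the sum of a fixed martingale with bounded variance rate and a process that is H\"older of order $\alpha$ in mean square. Then $\kappa=\pi$ for $\alpha>1/2$, and $\kappa=\sqrt3$ for $\alpha\le1/2$. If the time stamps are discarded and only the order of the prices is kept, then $\kappa=\sqrt3$ for every $\alpha$, and even for constant volatility. Explicit estimators come arbitrarily close to both bounds. The one that ignores time uses only successive highs and lows.
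\end{abstract}

\section{Introduction}

The integrated variance of a log-price would be known exactly if the price could be observed continuously and without error. Microstructure noise is what makes its estimation a statistical problem. One response is to model the noise. Independent additive errors are treated by Zhang et al.\ (2005), and efficiency bounds for Gaussian errors are due to Gloter and Jacod (2001) and Rei\ss\ (2011). Other work covers a specified form of endogeneity (Kalnina and Linton (2008)), rounding (Rosenbaum (2009)) and one-sided errors (Bibinger et al.\ (2016)). The conclusions can be sensitive to the model chosen (Li and Mykland (2007)). A second response is to work on a scale where the noise is small, and to extract more from each interval by using highs and lows. This goes back to Garman and Klass (1980) and Parkinson (1980); see also Christensen and Podolskij (2007).

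Saichev and Sornette (2011) took the second route. They asked what the fundamental limits of variance estimation are, and how prices should be recorded. They showed that the extremes of the price bridge are very informative, and that the times of these extremes add further information. They accounted for noise indirectly, by counting the prices that an estimator uses, and they optimized within given families of estimators.

The goal of this paper is to determine the limit of accuracy, and the value of the times, among \emph{all} estimators and with the noise present in the model. We assume only that the observed price does not anticipate the future and stays within $\eps$ of the efficient price. This holds for the mid-quote if the efficient price lies inside a bid-ask spread of width at most $2\eps$. The noise may be biased, dependent, or a function of the whole price history. We show that, as $\eps\to0$, the smallest error bound that is exceeded with probability at most $\bPhi(z)$ on each side is
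\[
\sqrt{8z\eps/\kappa}\;D^{3/4},
\]
where $\bPhi$ is the standard normal tail and $\kappa$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & with time stamps & without time stamps\\ \hline
regular volatility ($\alpha>1/2$) & $\pi$ & $\sqrt3$\\
rough volatility ($\alpha\le1/2$) & $\sqrt3$ & $\sqrt3$
\end{tabular}
\end{center}
The volatility classes, and the boundedness and convergence conditions on the coefficients, are given in Section~2. The regular class includes It\^o semimartingale volatility with leverage and volatility jumps. For comparison, $\kappa\le0.89$ for the realized variance and $\kappa\le1.47$ for the bridge Parkinson estimator of Saichev and Sornette, both with steps of order $\eps$.

This answers the question about records in the present model. A record without times need contain only the successive highs and lows. When the volatility is regular, discarding the times costs exactly as much as multiplying the spread by $\pi/\sqrt3\simeq1.81$.

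Several ingredients come from elsewhere. The risk criterion, and its reduction to a test between two hypotheses, follow Huber (1968). The high-low statistic is the truncated variation, whose noiseless law of large numbers and central limit theorem are due to \L ochowski and Mi\l o\'s (2013). The diffusion with tangent drift is the least-energy Markovian pursuit of a Wiener process found by Lifshits and Setterqvist (2015). That a small spread can hide a change of volatility is familiar from pricing under transaction costs (Kusuoka (1995)). The closest work in technique is that of Cai and Fukasawa (2016), who use averaging to minimize a hedging error within a class of band strategies. To our knowledge, the minimax bounds below, the optimality of the truncated variation and the estimator that reaches $\pi$ are new.

Section~2 gives the model and states the main theorem. Section~3 studies the high-low estimator, and Section~4 constructs an estimator that uses time. Section~5 proves the lower bounds, and Section~6 concludes. Appendix~A contains an averaging lemma. Appendices~B and~C contain the estimates needed when the volatility is unknown and varies.

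\section{Integrated variance under bounded noise}

\subsection{Basic definitions}

Time runs over $[0,1]$, and $\eps$ runs through a sequence tending to zero. We write $\|\cdot\|_r$ for the norm of $L^r(P)$, and $C$ for constants that do not depend on $\eps$.

\begin{definition}\label{scen}
A \emph{scenario} consists of a filtered probability space satisfying the usual conditions, a Wiener process $W$ of this filtration, a constant $K\ge1$, and, for each $\eps$, an efficient log-price $X^\eps$ and an observed log-price $Y^\eps$. We require that
\[
dX^\eps_t=\mu_t\,dt+\sigma^\eps_t\,dW_t,\qquad X^\eps_0=0,
\]
and that the following conditions hold.
\begin{itemize}
\item[(a)] The processes $\mu$ and $\sigma^\eps>0$ are progressively measurable, $|\mu|\le K$, and $K^{-1}\le(\sigma^\eps)^2\le K$.
\item[(b)] $\sigma^\eps$ converges in $L^1(dt\otimes P)$ to some process $\sigma^0$.
\item[(c)] $Y^\eps$ is adapted and c\`adl\`ag, and $\sup_t|Y^\eps_t-X^\eps_t|\le\eps$.
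\end{itemize}
The integrated variance is $D^\eps=\int_0^1(\sigma^\eps_t)^2dt$, and $D^0$ denotes its limit.
\end{definition}

We usually omit the superscript $\eps$. Condition (b) covers every fixed volatility process, together with the local perturbations needed in a minimax theory. No convergence is required of the noise.

\begin{definition}
The class of all scenarios is $\mathcal A$. The class $\mathcal C$ consists of those in which $\mu=0$ and each $\sigma^\eps$ is a deterministic constant. For $0<\alpha\le1$, the class $\mathcal H_\alpha$ consists of those in which
\begin{equation}\label{hold}
(\sigma^\eps_t)^2=A^\eps_t+M_t,\qquad \|A^\eps_t-A^\eps_s\|_2\le K|t-s|^\alpha,\qquad d\langle M\rangle_t\le K\,dt,
\end{equation}
where $M$ is a c\`adl\`ag square-integrable martingale that does not depend on $\eps$.
\end{definition}

Thus $\mathcal C\subset\mathcal H_\alpha\subset\mathcal H_{\alpha'}\subset\mathcal A$ for $\alpha'\le\alpha$. If $\sigma^2$ is a fixed It\^o semimartingale with bounded drift and bounded variance rate, then \eqref{hold} holds with $\alpha=1$.

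\begin{definition}
An \emph{estimator} $\hat D$ is a family, indexed by $\eps$, of measurable functions of the path $Y$ and of an independent variable $\zeta$ uniform on $[0,1]$. It is \emph{time-free} if its value is unchanged when $Y$ is replaced by $Y\circ\phi$, for every increasing homeomorphism $\phi$ of $[0,1]$.
\end{definition}

A time-free estimator sees all the prices in their order, but not when they occurred. Our estimators use $\zeta$ only to round a tuning parameter.

\subsection{Estimator efficiency}

\begin{definition}
For $a>0$, the \emph{risk} of $\hat D$ on a class $\mathcal P$ of scenarios is
\[
r_a(\hat D,\mathcal P)=\sup_{\mathcal P}\ \limsup_{\eps\to0}\ \max_{\pm}\ P\Big\{\pm(\hat D-D)\ge a\sqrt\eps\,D^{3/4}\Big\}.
\]
The \emph{efficiency} of $\hat D$ is the number $\kappa$ for which $r_a(\hat D,\mathcal P)=\bPhi(\kappa a^2/8)$.
\end{definition}

\begin{theorem}\label{main}
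Let $a>0$.
\begin{itemize}
\item[(i)] If $\mathcal P=\mathcal C$, or $\mathcal P=\mathcal H_\alpha$ with $\alpha>1/2$, then
\[
\inf_{\hat D}r_a(\hat D,\mathcal P)=\bPhi\big(\pi a^2/8\big).
\]
\item[(ii)] If $\mathcal P=\mathcal A$, or $\mathcal P=\mathcal H_\alpha$ with $\alpha\le1/2$, then
\[
\inf_{\hat D}r_a(\hat D,\mathcal P)=\bPhi\big(\sqrt3\,a^2/8\big).
\]
\item[(iii)] For each of the classes in (i) and (ii),
\[
\inf_{\hat D\ \textnormal{time-free}}r_a(\hat D,\mathcal P)=\bPhi\big(\sqrt3\,a^2/8\big).
\]
\end{itemize}
Each infimum is approached by explicit estimators that use neither $K$ nor $\alpha$.
\end{theorem}

The upper bounds follow from Lemma~\ref{tune} and Theorems~\ref{hl} and~\ref{purs}. The lower bounds are Theorems~\ref{lb1}, \ref{lb2} and~\ref{lb3}.

\begin{remark}
Parts (i) and (ii) also hold when $Y$ is observed only at the times $i/n$, provided that $n\eps^2/\log n\to\infty$. The lower bounds hold a fortiori. By L\'evy's modulus of continuity, the step interpolation of the data lies within $(1+o(1))\eps$ of $X$ with probability tending to one, so the upper bounds apply to it.
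\end{remark}

\subsection{Balancing bias and dispersion}

Our estimators examine the price on a scale
\[
\lambda=\ell\sqrt\eps,\qquad \ell>0 .
\]
On this scale, the bias caused by the noise and the sampling error have the same order.

\begin{definition}
A family of estimators $(\hat D^\ell)_{\ell>0}$ has \emph{constants $(b,\rho)$ on $\mathcal P$} if, in every scenario of $\mathcal P$, for every $\ell$ and for both signs,
\begin{equation}\label{const}
\pm\frac{\hat D^\ell-D}{\sqrt\eps}\le\frac{b\,D^0}{\ell}+\rho\,\ell\sqrt{D^0}\,N^{\pm}_{\eps,\ell},
\end{equation}
where $N^\pm_{\eps,\ell}$ converges stably in law to a standard normal variable independent of the scenario.
\end{definition}

\begin{lemma}\label{tune}
If a family has constants $(b,\rho)$ on $\mathcal P$, then data-driven choices of $\ell$ give efficiencies on $\mathcal P$ at least as large as any number below $2/(b\rho)$. The resulting estimators are time-free if the family is.
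\end{lemma}

\begin{proof}
By \eqref{const}, $\hat D^1\to D^0$ in probability. Fix $\eta>0$. For $d>0$ put
\[
L(d)=\exp\Big(\eta\Big\lfloor \zeta+\eta^{-1}\log\big(2b\,d^{1/4}/a\big)\Big\rfloor\Big),
\]
and put $L(d)=1$ for $d\le0$. We use the estimator $\hat D^{\hat\ell}$ with $\hat\ell=L(\hat D^1)$. At $d=D^0$, the argument of the integer part is almost surely not an integer. Hence $\hat\ell=L(D^0)$ with probability tending to one.

The variable $L(D^0)$ takes finitely many values. Apply \eqref{const} and stable convergence on each of its level sets. The upper limit of each tail probability is then at most
\[
\E\,\bPhi\Big(\frac{ax-bx^2}{\rho}\Big),\qquad x=\frac{(D^0)^{1/4}}{L(D^0)} .
\]
Since $e^{-\eta}\le 2bx/a\le e^\eta$, we have
\[
\frac{ax-bx^2}{\rho}\ge\frac{2}{b\rho}\,\frac{a^2}{8}\,\big(1-(e^\eta-1)^2\big).
\]
It remains to take $\eta$ small.
\end{proof}

In the following examples $X=W$, and $[0,1]$ is cut into $n\sim x^2/\eps$ equal steps, with $x>0$ fixed. We exhibit a noise for which $(\hat D-1)/\sqrt\eps$ is asymptotically normal with mean $bx$ and standard deviation $\rho/x$. This forces $\kappa\le2/(b\rho)$, whatever the value of $x$.

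\begin{example}
For the realized variance, let the noise at the end of each step be $\eps$ times the sign of the increment $\Delta_iW$ just completed. This adds $2\eps\sum_i|\Delta_iW|+O_P(\eps)$ to the estimator. Hence $b=2\sqrt{2/\pi}$, $\rho=\sqrt2$, and
\[
\kappa_{\rm real}\le\sqrt\pi/2\simeq0.886 .
\]
\end{example}

\begin{example}
The bridge Parkinson estimator is $(6/\pi^2)\sum_iR_i^2$, where $R_i$ is the range of the bridge on step $i$. The range of the standard Brownian bridge has the classical moments $\E R=\sqrt{\pi/2}$, $\E R^2=\pi^2/6$ and $\E R^4=\pi^4/30$. Let the noise vanish for a time $\eps^3$ from each endpoint of a step, and otherwise alternate between $\pm\eps$ at intervals $\eps^3$. Every $R_i$ then increases by $2\eps+o_P(\eps)$, uniformly in $i$. Hence $b=(24/\pi^2)\sqrt{\pi/2}$, $\rho=1/\sqrt5$, and
\[
\kappa_{\rm bPark}\le\sqrt{10}\,\pi^{3/2}/12\simeq1.467 .
\]
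\end{example}

\section{High-low estimators}

\subsection{Reflection in a band}

A continuous path $V$ with $V_0=0$ has a unique decomposition
\begin{equation}\label{skor}
V=U+\lambda Z,\qquad |Z|\le1,\qquad U_0=0,
\end{equation}
in which $U$ is continuous and of finite variation, increases only when $Z=1$, and decreases only when $Z=-1$. This is the Skorokhod problem on an interval (Tanaka (1979)). We call \eqref{skor} the \emph{band decomposition} of half-width $\lambda$. By uniqueness, it is non-anticipating and commutes with continuous increasing changes of time.

Let $V$ be an It\^o process with bounded coefficients, and let $G$ be continuous with $\int_{-1}^1G=0$. Define $\chi$ by $\chi(0)=0$ and $\chi'(z)=2\int_{-1}^zG$. Since $\chi'(\pm1)=0$, It\^o's formula gives
\begin{equation}\label{unif}
\int_0^tG(Z)\,d\langle V\rangle=\lambda^2\chi(Z_t)-\lambda\int_0^t\chi'(Z)\,dV=O_P(\lambda).
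\end{equation}

\subsection{The truncated variation estimator}

\begin{definition}
The \emph{high-low estimator} is $\hat D^\ell_{\rm hl}=2\lambda\,\TV^{2\lambda}(Y)$, where
\[
\TV^c(y)=\sup_{k}\ \sup_{0\le t_0<\dots<t_k\le1}\ \sum_{i=1}^k\big(|y(t_i)-y(t_{i-1})|-c\big)_+
\]
is the truncated variation.
\end{definition}

This estimator is time-free. It depends only on the alternating highs and lows of $Y$ that are separated by at least $2\lambda$ (\L ochowski and Mi\l o\'s (2013), Section~2.1).

\begin{theorem}\label{hl}
The high-low estimators have constants $(1,2/\sqrt3)$ on $\mathcal A$. In particular, $2/(b\rho)=\sqrt3$.
\end{theorem}

\begin{proof}
Let $X=U+\lambda Z$ be the band decomposition, and let $\mathcal V$ be the total variation of $U$. We first check the known comparison
\begin{equation}\label{tv}
\mathcal V-\lambda\le\TV^{2\lambda}(X)\le\mathcal V .
\end{equation}
The upper bound follows from $|X_t-X_s|-2\lambda\le|U_t-U_s|$. For the lower bound, note that $U$ changes direction finitely often, because $Z$ is uniformly continuous. Let $t_0=0$, and let $t_i$ be the time at which $U$ completes its $i$th monotone run. The values $Z_{t_i}$, $i\ge1$, alternate between $1$ and $-1$, with the sign of the run. Hence $|X_{t_i}-X_{t_{i-1}}|$ exceeds $|U_{t_i}-U_{t_{i-1}}|$ by $\lambda$ for $i=1$ and by $2\lambda$ for $i\ge2$. This proves \eqref{tv}.

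Since $Z\,dU=|dU|$, It\^o's formula gives
\[
\lambda^2Z_1^2=2\lambda\int_0^1Z\,dX-2\lambda\mathcal V+D .
\]
Together with \eqref{tv}, this yields
\begin{equation}\label{tvito}
2\lambda\,\TV^{2\lambda}(X)=D+2\lambda\int_0^1Z\,dX+O(\lambda^2).
\end{equation}
The noise changes each increment by at most $2\eps$, so
\[
\TV^{2(\lambda+\eps)}(X)\le\TV^{2\lambda}(Y)\le\TV^{2(\lambda-\eps)}(X).
\]
Let $Z^\pm$ come from the band decomposition of $X$ with half-width $\lambda\mp\eps$. Applying \eqref{tvito} with these half-widths, we obtain
\[
\pm(\hat D^\ell_{\rm hl}-D)\le\frac\eps\lambda\,D\pm2\lambda\int_0^1Z^\pm dX+O(\eps).
\]
By \eqref{unif}, Lemma~\ref{avg} applies to $Z^\pm$, with weight $\sigma^2$ and the uniform density on $[-1,1]$. The last integral is therefore asymptotically mixed normal with variance $D^0/3$. This is \eqref{const}.
\end{proof}

\section{Pursuit estimators}

\subsection{Construction}

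A bridge is obtained by subtracting a linear trend from the price. We subtract instead a trend that follows the price at finite speed, and we measure how long the price spends at each distance from it.

Fix $\beta>0$, and let $u$ solve
\begin{equation}\label{ode}
u'=1+u^2-\beta u^4,\qquad u(0)=0 .
\end{equation}
This is a bounded version of the tangent. It is odd and increasing, and all its derivatives are bounded. Let $p$ be the probability density proportional to $\exp(-2\int_0^zu)$, and put
\[
J=\int u^2p,\qquad h=\frac uJ,\qquad f=1+hu-\frac{h'}2 .
\]
Since $p'=-2up$, integration by parts gives
\begin{equation}\label{norm}
\int h'p=2 .
\end{equation}

We also need a preliminary estimate $v$ of the spot variance. Let $m=\lceil\eps^{-2/3}\rceil$ and $t_j=j/m$. Put $v_t=1$ for $t<t_1$. For $j\ge1$ and $t_j\le t<t_{j+1}$, put
\begin{equation}\label{pilot}
v_t=m\sum_{i=1}^m\Big(Y_{t_{j-1}+i/m^2}-Y_{t_{j-1}+(i-1)/m^2}\Big)^2 .
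\end{equation}

\begin{definition}
Let the trend $U$ solve the ordinary differential equation
\[
\frac{dU_t}{dt}=\frac{v_t}{\lambda}\,u\Big(\frac{Y_t-U_t}{\lambda}\Big),\qquad U_0=Y_0 .
\]
The \emph{pursuit estimator} is
\[
\hat D^\ell_\beta=\int_0^1v_t\,f\Big(\frac{Y_t-U_t}{\lambda}\Big)\,dt .
\]
\end{definition}

\subsection{Efficiency}

\begin{theorem}\label{purs}
For $\alpha>1/2$, the pursuit estimators have constants
\[
b=p(0)/J,\qquad \rho=J^{-1/2}
\]
on $\mathcal H_\alpha$. Moreover, $\liminf_{\beta\to0}2/(b\rho)\ge\pi$.
\end{theorem}

\begin{proof}
By Lemma~\ref{pil}, we may assume that $v$ has been clipped to $[1/(2K),2K]$. Put
\[
Z=\frac{X-U}{\lambda},\qquad \xi=\frac{Y-X}{\lambda},\qquad |\xi|\le\frac\eps\lambda .
\]
Both processes are adapted. For $\chi\in C^2$ with $\chi'=k$, It\^o's formula reads
\begin{equation}\label{ito}
\lambda^2\,d\chi(Z)=\lambda k(Z)\,dX+\Big[\tfrac12\sigma^2k'(Z)-v\,k(Z)\,u(Z+\xi)\Big]dt .
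\end{equation}
Lemma~\ref{erg} shows that $\sup_t\|Z_t\|_2\le C$, and that Lemma~\ref{avg} applies to $Z$ with density $p$.

Take $k=h$. The integral of the left side of \eqref{ito} is $O_P(\eps)$. Add the integral of the right side to
\[
\hat D^\ell_\beta-D=\int_0^1\big[vf(Z+\xi)-\sigma^2\big]dt .
\]
By the definition of $f$, the resulting $dt$-integrand is
\[
v\Big[f(Z+\xi)-f(Z)-h(Z)\big(u(Z+\xi)-u(Z)\big)\Big]+(\sigma^2-v)\Big(\tfrac12h'(Z)-1\Big).
\]
Put $w=f'-hu'$ and $G=h'/2-1$. Since $\xi^2=O(\eps)$, Taylor's formula gives
\begin{equation}\label{dec}
\hat D^\ell_\beta-D=\lambda\int_0^1h(Z)\,dX+\int_0^1v\,\xi\,w(Z)\,dt+\int_0^1(\sigma^2-v)\,G(Z)\,dt+O_P(\eps).
\end{equation}

By Lemma~\ref{avg}, the first integral is asymptotically mixed normal with variance $D^0\int h^2p=D^0/J$. The function $G$ is even, and $\int Gp=0$ by \eqref{norm}. The third integral is therefore $o_P(\sqrt\eps)$, by Lemma~\ref{mis}.

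The second integral is the bias. For every noise, Lemma~\ref{avg} bounds its absolute value by
\[
\frac\eps\lambda\int_0^1v\,|w(Z)|\,dt=\frac{\sqrt\eps}{\ell}\Big(D^0\int|w|\,p+o_P(1)\Big).
\]
From the definition of $f$ and from \eqref{ode},
\[
w=h'u-\frac{h''}2=-\frac{(h'p)'}{2p}=\frac{2\beta u^3u'}{J}.
\]
The last expression is odd, and positive for $z>0$. Hence
\[
\int|w|\,p=-\int_0^\infty(h'p)'=h'(0)\,p(0)=\frac{p(0)}J .
\]
This proves \eqref{const} with the stated constants.

Now let $\beta\downarrow0$. By comparison of differential equations, $u(z)$ increases for each $z\ge0$, and it tends to $\tan z$ for $z<\pi/2$. So $\exp(-2\int_0^zu)$ decreases to $\cos^2z$ for $|z|<\pi/2$, and to $0$ elsewhere. Dominated convergence gives $p(0)\to2/\pi$, and Fatou's lemma gives
\[
\liminf J\ge\frac2\pi\int_{-\pi/2}^{\pi/2}\sin^2z\,dz=1 .
\]
Consequently $2/(b\rho)=2J^{3/2}/p(0)$ has lower limit at least $\pi$.
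\end{proof}

\begin{remark}
For the tangent itself, $w$ vanishes identically. In the limit $\beta\to0$, the noise therefore causes a first-order bias only when the price is near the distance $\pi\lambda/2$ from the trend. The noise constructed in Theorem~\ref{lb1} approaches its bound $\eps$ exactly at the edges of the corresponding band.
\end{remark}

\section{Lower bounds for arbitrary estimators}

\subsection{Reduction to a change of drift}

In each construction below, the noise disguises a change of volatility as a change of drift. A change of drift can be detected only with limited confidence, as the following form of the Neyman--Pearson lemma shows.

\begin{lemma}\label{np}
Let $V^\eps=W+\int_0^\cdot q^\eps dt$ on a deterministic interval $[0,T_\eps]$. Suppose that $q^\eps$ is progressively measurable and that $\int_0^{T_\eps}(q^\eps)^2dt\to\tau^2$ in probability, where $\tau>0$. If $0\le\varphi_\eps\le1$ are path functionals with $\E\varphi_\eps(W)\ge1/2$, then
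\[
\liminf\E\varphi_\eps(V^\eps)\ge\bPhi(\tau).
\]
\end{lemma}

\begin{proof}
Set $q$ to zero once $\int q^2dt$ reaches $\tau^2+1$. This changes $V$ with probability tending to zero. By Girsanov's theorem, $V$ is then a Wiener process under the measure $Q$ for which
\[
\Lambda=\frac{dP}{dQ}=\exp\Big(\int q\,dV-\frac12\int q^2dt\Big).
\]
The densities $dQ/dP$ are bounded in $L^2(P)$, so $\int q^2dt\to\tau^2$ also in $Q$-probability. Under $Q$, therefore, $\Lambda$ converges in law to $e^{\tau N-\tau^2/2}$, with $N$ standard normal. Put $c=e^{-\tau^2/2}$. Since $\varphi\Lambda\ge c\varphi-(c-\Lambda)_+$,
\[
\E\varphi(V)\ge\frac c2-\E_Q(c-\Lambda)_+\longrightarrow\E\big[e^{\tau N-\tau^2/2};\,N<0\big]=\bPhi(\tau).\qedhere
\]
\end{proof}

For the rest of this section, fix an estimator $\hat D$ and a number $a'>a$, and take $\eps$ small. For a sign $\iota=\iota_\eps$, to be chosen, put
\begin{equation}\label{par}
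\theta=\iota\,\frac{a'\sqrt\eps}2,\qquad\lambda=\frac{2\sqrt\eps}{a'},\qquad\text{so that}\qquad|\theta|\lambda=\eps,\qquad\frac{|\theta|}{\lambda}=\frac{a'^2}4 .
\end{equation}
All our scenarios will have $\mu=0$, $\sigma^0=1$ and $D=1+2\theta+o_P(\sqrt\eps)$. Outside a set of vanishing probability, the event
\[
B_\iota=\{\iota(\hat D-1)\le0\}
\]
then implies that $-\iota(\hat D-D)\ge a\sqrt\eps\,D^{3/4}$. So it suffices to bound $\liminf P(B_\iota)$ from below and to let $a'\downarrow a$. In the first two constructions, we choose $\iota$ so that $B_\iota$ has probability at least $1/2$ when $\hat D$ is applied to $W$ itself.

\subsection{Constant volatility}

\begin{theorem}\label{lb1}
Every estimator satisfies $r_a(\hat D,\mathcal C)\ge\bPhi(\pi a^2/8)$.
\end{theorem}

\begin{proof}
Let $Z$ be the pursuit diffusion of Lifshits and Setterqvist (2015),
\[
dZ=\frac{dW}{\lambda}-\frac{\pi}{2\lambda^2}\tan\Big(\frac{\pi Z}2\Big)dt,\qquad Z_0=0 .
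\]
Its scale density $\cos^{-2}(\pi z/2)$ is not integrable at $\pm1$. Hence it is a strong solution that stays in $(-1,1)$, and it is ergodic with invariant density $\cos^2(\pi z/2)$. Put
\[
X=(1+\theta)W,\qquad Y=X-\theta\lambda Z=W+\frac{\pi\theta}{2\lambda}\int_0^\cdot\tan\Big(\frac{\pi Z}2\Big)dt .
\]
By \eqref{par}, this is a scenario of $\mathcal C$, with $D=(1+\theta)^2$. Rescaling time by $\lambda^2$ and using the ergodic theorem, we get
\[
\int_0^1\tan^2\Big(\frac{\pi Z}2\Big)dt\longrightarrow\int_{-1}^1\sin^2\Big(\frac{\pi z}2\Big)dz=1
\]
in probability. Apply Lemma~\ref{np} with $\tau=\pi a'^2/8$, taking for $\varphi$ the probability of $B_\iota$ given the path.
\end{proof}

\subsection{Rough volatility}

\begin{theorem}\label{lb2}
Every estimator satisfies $r_a(\hat D,\mathcal H_{1/2})\ge\bPhi(\sqrt3\,a^2/8)$.
\end{theorem}

\begin{proof}
Let $g(z)=(3z-z^3)/2$. On $[-1,1]$ we have $|g|\le1$, $g(\pm1)=\pm1$, $g'(\pm1)=0$ and $g''(z)=-3z$. Let $\tilde Y$, with band decomposition $\tilde Y=U+\lambda Z$, solve
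\[
d\tilde Y=dW+q\,dt,\qquad q=\frac{3\theta Z}{2\lambda\,(1+\theta g'(Z))},\qquad\tilde Y_0=0 .
\]
This is a reflected equation for $Z$ with Lipschitz coefficients, so it has a unique strong solution (Tanaka (1979)). The drift $q$ is bounded uniformly in $\eps$. Put
\begin{equation}\label{xt}
\tilde X=\tilde Y+\theta\lambda\,g(Z).
\end{equation}
Then $|\tilde X-\tilde Y|\le\eps$. Since $g'(\pm1)=0$, It\^o's formula gives
\[
d\tilde X=(1+\theta g'(Z))\,d\tilde Y-\frac{3\theta Z}{2\lambda}\,dt=(1+\theta g'(Z))\,dW .
\]
So $(\tilde X,\tilde Y)$ is a scenario with $\sigma=1+\theta g'(Z)$.

We check that it belongs to $\mathcal H_{1/2}$. For fixed $s$, the measure $(Z_t-Z_s)\,dU_t$ is nonnegative. It\^o's formula for $(Z_t-Z_s)^2$ therefore gives $\lambda^2\E(Z_t-Z_s)^2\le C(t-s)$ for $t\ge s$. Since $|\theta|/\lambda$ is constant, $\|\sigma_t^2-\sigma_s^2\|_2\le C|t-s|^{1/2}$.

The averages of $g'(z)$ and $z^2$ over $[-1,1]$ are $1$ and $1/3$. Write $\Gamma_t=\langle\tilde X\rangle_t$. By \eqref{unif},
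\begin{equation}\label{clock}
\Gamma_1=1+2\theta+O_P(\eps),\qquad\int_0^1q^2dt\longrightarrow\frac34\,\frac{\theta^2}{\lambda^2}=\Big(\frac{\sqrt3\,a'^2}8\Big)^2 .
\end{equation}
Lemma~\ref{np} completes the proof.
\end{proof}

\subsection{Records without time stamps}

A change of time turns the last scenario into one with constant volatility, and a time-free estimator cannot detect the change. However, the changed path ends at a random point, which may carry information. We remove that information by randomizing the volatility slightly.

\begin{theorem}\label{lb3}
Every time-free estimator satisfies $r_a(\hat D,\mathcal C)\ge\bPhi(\sqrt3\,a^2/8)$.
\end{theorem}

\begin{proof}
Put $\delta=\eps^{3/4}$. For a continuous path $y$ on $[0,1+\delta]$, let $\varphi_\iota(y)$ be the probability of $B_\iota$ when $\hat D$ is applied to $t\mapsto y(Tt)$, where $T$ is uniform on $[1,1+\delta]$. Since $\varphi_++\varphi_-\ge1$, we can choose $\iota$ with $\E\varphi_\iota(W)\ge1/2$. Run the construction of Theorem~\ref{lb2} on $[0,\infty)$ with this sign. By Lemma~\ref{np} and \eqref{clock},
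\begin{equation}\label{phi}
\liminf\E\varphi_\iota(\tilde Y)\ge\bPhi(\sqrt3\,a'^2/8).
\end{equation}

By \eqref{xt}, $\tilde X=U+\lambda(Z+\theta g(Z))$. The map $z\mapsto z+\theta g(z)$ is an increasing bijection from $[-1,1]$ onto $[-1-\theta,1+\theta]$. So $U$ is also the finite-variation part in the band decomposition of $\tilde X$ with half-width $\lambda(1+\theta)$. Inverting the bijection recovers $Z$, and hence $\tilde Y$, from $\tilde X$. Thus $\tilde Y=\mathcal T\tilde X$ for a deterministic map $\mathcal T$ on continuous paths. This map is non-anticipating, commutes with changes of time, and moves every path by at most $\eps$.

For $x\in[0,1]$, consider the prices
\[
X=\sqrt{D_x}\,W,\qquad Y=\mathcal TX,\qquad D_x=1+2\theta+\delta x .
\]
Any deterministic choice $x=x_\eps$ gives a scenario of $\mathcal C$. Write $P_x$ for the corresponding law. By the Dambis--Dubins--Schwarz theorem, $X$ has the law of $t\mapsto\tilde X(\Gamma^{-1}(D_xt))$. Hence $Y$ has the law of $t\mapsto\tilde Y(\Gamma^{-1}(D_xt))$. Because $\hat D$ is time-free, $\hat D(Y)$ has the same law as $\hat D$ applied to
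\[
t\mapsto\tilde Y(T_xt),\qquad T_x=\Gamma^{-1}(D_x).
\]

Now let $x$ be uniform on $[0,1]$ and independent of the rest. Given the whole path $\tilde Y$, the variable $T_x$ has density $\Gamma'/\delta=(1+O(\sqrt\eps))/\delta$ on $[T_0,T_1]$. By \eqref{clock},
\[
T_0=1+O_P(\eps),\qquad T_1-T_0=\delta\,(1+O(\sqrt\eps)).
\]
Since $\eps/\delta\to0$, the total variation distance between this conditional law and the uniform law on $[1,1+\delta]$ tends to zero in probability, and hence in mean. Therefore
\[
\int_0^1P_x(B_\iota)\,dx=\E\varphi_\iota(\tilde Y)+o(1).
\]
Choose $x_\eps$ at which the integrand is at least its average, and use \eqref{phi}.
\end{proof}

Together with the inclusions between the classes, this completes the proof of Theorem~\ref{main}.

\section{Conclusion}

For a continuous It\^o price observed with arbitrary non-anticipating noise of known size $\eps$, the limit of accuracy for the integrated variance is now explicit. Without time stamps, the efficiency cannot exceed $\sqrt3$, and successive highs and lows come arbitrarily close to this value. With time stamps, the limit rises to $\pi$ if the volatility is regular. The transition occurs exactly at the H\"older exponent $1/2$.

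Three limitations should be kept in mind. The result for $\alpha\le1/2$ is a worst case over volatilities that react to the price, and it does not say that times are useless in a particular fractional volatility model. The upper bound with constant $\pi$ relies on the noise being non-anticipating. Finally, jumps of the efficient price are not covered.

\appendix

\section{An averaging lemma}

We use the following special case of Theorem IX.7.3 of Jacod and Shiryaev (2003). Let $H^\eps$ be uniformly bounded and progressively measurable. Suppose that, for every $t$, $\int_0^tH^\eps ds\to0$ and $\int_0^t(H^\eps)^2ds\to\Sigma_t$ in probability, where $\Sigma$ is continuous. Then $\int_0^1H^\eps dW$ converges stably to $\sqrt{\Sigma_1}\,N$, where $N$ is an independent standard normal variable.

\begin{lemma}\label{avg}
In a given scenario, let $Z=Z^\eps$ be continuous and adapted, and let $p$ be an even probability density. Let $v=v^\eps$ be weights that are uniformly bounded above and away from zero, and that converge in $L^1(dt\otimes P)$. Suppose that $\int_0^tv\,G(Z)\,ds\to0$ in probability, for every $t$ and every bounded continuous $G$ with $\int Gp=0$. Then the following hold.
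\begin{itemize}
\item[(a)] If $G$ is bounded and continuous and $\psi^\eps\to\psi$ in $L^1(dt\otimes P)$, then
\[
\int_0^1\psi^\eps G(Z)\,dt\longrightarrow\int Gp\cdot\int_0^1\psi\,dt\qquad\text{in }L^1(P).
\]
\item[(b)] If $h$ is bounded, continuous and odd, then $\int_0^1h(Z)\,dX$ converges stably to $(D^0\int h^2p)^{1/2}N$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), we may assume that $\int Gp=0$. The operators $\psi\mapsto\int_0^1\psi\,v\,G(Z)\,dt$ are uniformly bounded from $L^1(dt\otimes P)$ to $L^1(P)$. They tend to zero on each process $\Xi\,\mathbf 1_{[0,t]}$, where $\Xi$ is a bounded random variable. These processes span a dense subspace. Hence the operators tend to zero along every convergent sequence in $L^1(dt\otimes P)$. Apply this to the sequence $\psi^\eps/v^\eps$.

For (b), part (a) shows that $\int_0^1\mu\,h(Z)\,dt\to0$. It also verifies the hypotheses of the theorem just quoted, for $H^\eps=\sigma h(Z)$.
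\end{proof}

\section{The preliminary estimate and the trend}

In Appendices B and C, the scenario belongs to $\mathcal H_\alpha$ with $\alpha>1/2$, $\eps$ is small, and the notation is that of Section~4.

\begin{lemma}\label{pil}
With probability tending to one, $1/(2K)\le v_t\le2K$ for all $t$. After $v$ is clipped to this interval,
\begin{equation}\label{pe}
\|v_{t_j}-\sigma_t^2\|_2\le C\eps^{1/3}\qquad(j\ge1,\ t_j\le t\le t_{j+1}).
\end{equation}
In particular, $\E\int_0^1(v-\sigma^2)^2dt\le C\eps^{2/3}$.
\end{lemma}

\begin{proof}
Let $v^*$ be given by \eqref{pilot} with $\int\sigma\,dW$ in place of $Y$. The triangle inequality in $\mathbb R^m$ gives
\[
|\sqrt v-\sqrt{v^*}|\le m\,(2\eps+K/m^2)\le C\eps^{1/3}.
\]
Put $\bar\sigma_j^2=m\int_{t_{j-1}}^{t_j}\sigma^2dt$. The difference $v^*_{t_j}-\bar\sigma_j^2$ is a sum of $m$ martingale differences, each of $L^4$ norm at most $C/m$. By Burkholder's inequality, its $L^4$ norm is at most $Cm^{-1/2}$. Hence
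\[
\|v_{t_j}-\bar\sigma_j^2\|_4\le C\eps^{1/3}.
\]
The probability that any clipping occurs is thus at most $Cm\eps^{4/3}\to0$. Clipping does not increase the distance to $\bar\sigma_j^2$. Finally, \eqref{hold} gives $\|\sigma_t^2-\sigma_s^2\|_2\le2K|t-s|^{1/2}$, and \eqref{pe} follows. The first block contributes $O(1/m)$ to the integral.
\end{proof}

From now on, $v$ is clipped. For a bounded continuous $G$ with $\int Gp=0$, put
\begin{equation}\label{pois}
k(z)=\frac2{p(z)}\int_{-\infty}^zGp=-\frac2{p(z)}\int_z^\infty Gp,\qquad\chi(z)=\int_0^zk .
\end{equation}
Then $k'/2-uk=G$. For $z\ge1$ we have $\int_z^\infty p\le p(z)/(2u(1))$, and a symmetric bound holds for $z\le-1$. So $k$ and $k'$ are bounded, and $|\chi(z)|\le C|z|$. If $G$ is even, then $k$ is odd. Equation \eqref{ito} becomes
\begin{equation}\label{key}
v\,G(Z)\,dt=\lambda^2\,d\chi(Z)-\lambda\,k(Z)\,dX+R\,dt,\qquad|R|\le C\big(|\sigma^2-v|+\sqrt\eps\big).
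\end{equation}

\begin{lemma}\label{erg}
We have $\sup_t\|Z_t\|_2\le C$, and the hypotheses of Lemma~\ref{avg} hold for $Z$, $p$ and $v$.
\end{lemma}

\begin{proof}
The process $Z$ satisfies $|Z_0|\le1$ and
\[
dZ=\lambda^{-1}\sigma\,dW+\lambda^{-2}\big(\lambda\mu-v\,u(Z+\xi)\big)dt .
\]
When $|Z|\ge2$, the expression in parentheses has the sign opposite to $Z$, and its absolute value is at least $c_0=u(1)/(4K)$. Put $c=c_0/K$ and $F(t)=\E\cosh(cZ_t)$. Using It\^o's formula and $|\sinh|\ge\cosh-1$, we get
\[
\lambda^2F'(t)\le C-\tfrac12\,c\,c_0\,F(t)
\]
for almost every $t$. Hence $F\le C$, which proves the first claim.

Integrating \eqref{key} and using Lemma~\ref{pil}, we find that $\|\int_0^tv\,G(Z)\,ds\|_1\le C\eps^{1/3}$. Lemma~\ref{pil} also shows that $v\to(\sigma^0)^2$ in $L^1(dt\otimes P)$.
\end{proof}

\section{The error caused by the preliminary estimate}

The bound $\eps^{1/3}$ on the error of $v$ is much larger than $\sqrt\eps$. The next lemma shows that this error nevertheless does not affect the estimator to first order. This is the only place where the strict inequality $\alpha>1/2$ is needed.

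\begin{lemma}\label{mis}
If $G$ is bounded, continuous and even, and $\int Gp=0$, then
\[
\int_0^1(\sigma^2-v)\,G(Z)\,dt=o_P(\sqrt\eps).
\]
\end{lemma}

\begin{proof}
Smooth the process $A$ in \eqref{hold} by putting $\bar A_t=\eps^{-1}\int_{t-\eps}^tA_{s\vee0}\,ds$. This process is adapted and absolutely continuous, and
\[
\|\bar A_t-A_t\|_2\le K\eps^\alpha,\qquad\|d\bar A_t/dt\|_2\le K\eps^{\alpha-1}.
\]
On each block $[t_j,t_{j+1}]$, put
\[
e_t=\frac{\bar A_t+M_t}{v_{t_j}}-1 .
\]
By \eqref{pe}, $\|e_t\|_2\le C\eps^{1/3}$ on all blocks but the first, where $\|e_t\|_2\le C$. Hence $\E\int_0^1e^2dt\le C\eps^{2/3}$.

The integral in the lemma equals $\int_0^1e\,v\,G(Z)\,dt+O_P(\eps^\alpha)$. By \eqref{key},
\[
\int_0^1e\,v\,G(Z)\,dt=\lambda^2\int_0^1e_{t-}\,d\chi(Z_t)-\lambda\int_0^1e\,k(Z)\,dX+\int_0^1eR\,dt .
\]
The last two terms are $O_P(\eps^{5/6})$ and $O_P(\eps^{2/3})$.

In the first term, integrate by parts on each block. By the Kunita--Watanabe inequality, $d\langle M,W\rangle=\gamma\,dt$ for a bounded process $\gamma$, which does not depend on $\eps$. The first term therefore equals
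\[
\lambda^2\sum_j\Big[e\,\chi(Z)\Big]_{t_j}^{t_{j+1}}-\lambda^2\int_0^1\frac{\chi(Z)}v\,d\bar A-\lambda^2\int_0^1\frac{\chi(Z_t)}{v_{t-}}\,dM_t-\lambda\int_0^1\frac{\sigma\gamma}v\,k(Z)\,dt .
\]
Lemma~\ref{erg} gives $\sup_t\|\chi(Z_t)\|_2\le C$. So the first three of these terms have $L^1$ norms at most
\[
C\eps\,(1+m\eps^{1/3})=O(\eps^{2/3}),\qquad C\eps^\alpha,\qquad C\eps,
\]
respectively. Each is $o(\sqrt\eps)$, because $\alpha>1/2$.

The fourth term comes from leverage. The weight $\sigma\gamma/v$ converges in $L^1(dt\otimes P)$, and $\int kp=0$ because $k$ is odd. By Lemma~\ref{avg}(a), this term is $o_P(\lambda)$.
\end{proof}

\section*{References}
\begingroup
\parindent=0pt \parskip=4pt

Bibinger, M., M. Jirak and M. Rei\ss\ (2016). Volatility estimation under one-sided errors with applications to limit order books. \emph{Annals of Applied Probability} 26, 2754--2790.

Cai, J. and M. Fukasawa (2016). Asymptotic replication with modified volatility under small transaction costs. \emph{Finance and Stochastics} 20, 381--431.

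Christensen, K. and M. Podolskij (2007). Realized range-based estimation of integrated variance. \emph{Journal of Econometrics} 141, 323--349.

Garman, M. and M. J. Klass (1980). On the estimation of security price volatilities from historical data. \emph{Journal of Business} 53, 67--78.

Gloter, A. and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM: Probability and Statistics} 5, 225--242.

Huber, P. J. (1968). Robust confidence limits. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 10, 269--278.

Jacod, J. and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd edition. Springer.

Kalnina, I. and O. Linton (2008). Estimating quadratic variation consistently in the presence of endogenous and diurnal measurement error. \emph{Journal of Econometrics} 147, 47--59.

Kusuoka, S. (1995). Limit theorem on option replication cost with transaction costs. \emph{Annals of Applied Probability} 5, 198--221.

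Li, Y. and P. A. Mykland (2007). Are volatility estimators robust with respect to modeling assumptions? \emph{Bernoulli} 13, 601--622.

Lifshits, M. and E. Setterqvist (2015). Energy of taut strings accompanying Wiener process. \emph{Stochastic Processes and their Applications} 125, 401--427.

\L ochowski, R. M. and P. Mi\l o\'s (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. \emph{Stochastic Processes and their Applications} 123, 446--474.

Parkinson, M. (1980). The extreme value method for estimating the variance of the rate of return. \emph{Journal of Business} 53, 61--65.

Rei\ss, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Annals of Statistics} 39, 772--802.

Rosenbaum, M. (2009). Integrated volatility and round-off error. \emph{Bernoulli} 15, 687--720.

Saichev, A. and D. Sornette (2011). Time-bridge estimators of integrated variance. arXiv:1108.2611.

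Tanaka, H. (1979). Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Mathematical Journal} 9, 163--177.

Zhang, L., P. A. Mykland and Y. A\"it-Sahalia (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. \emph{Journal of the American Statistical Association} 100, 1394--1411.

\endgroup
\end{document}
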